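# The dimension of the efficient set in convex vector set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the dimension of the set of efficient values of a convex vector set-valued optimization problem in normed spaces. We assume that the ordering cone has a base and that the upper image satisfies a compactness condition. The condition holds if the upper image is generated by a separable weakly compact convex set, or if it is finite dimensional, closed and has an efficient point. We prove that the efficient, Henig efficient and globally proper efficient values form sets of the same covering dimension $d$ in the weak topology, and that $d+1$ is the Helly number of the weighted objectives. If the constraint cone has interior points and the condition holds for all strictly feasible right-hand sides, the supremum of $d$ over these right-hand sides is determined by the epiderivative multiplier rule. With $m$ objectives it equals $m-k$, where $k$ is the least dimension of a face of a multiplier cone that contains a strictly positive weight.

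*Keywords:* Set-valued vector optimization; Proper efficiency; Epiderivative; Covering dimension; Helly number

## 1. Introduction

Multiplier rules for set-valued optimization have been developed from the derivatives used by Corley [1] and by Jahn and Rauh [2]. Gong, Dong and Wang [3] obtained such rules for Henig efficient, globally proper efficient, super-efficient and strongly efficient solutions. For convex problems with a constraint qualification, their rules are necessary and sufficient. The rules test one point at a time. We ask what they say about the solution set as a whole: how many independent trade-offs does a problem have?

Under compactness assumptions, the efficient set of a convex problem is contractible and its proper points are dense in it [4–6]. Its dimension is known for special classes. For smooth problems with $m$ objectives, rank conditions give the value $m-1$ [7]. For linear problems it follows from the complementary dimensions of primal and dual faces [8], a relation that fails for general convex problems [9]. Dress [10] characterized the dimension of the tight span of a metric space, which is a particular efficient set. Cottle and Veinott [11] characterized the systems of linear inequalities that have a least solution for every feasible right-hand side. Stott [12] computed the dimension of the set of minimal upper bounds of two symmetric matrices; see [13,14] for recent work on such bounds.

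A separate line of research asks how many objectives must be examined at once. Ward [15] and Ehrgott and Nickel [16] showed that $n+1$ suffice for convex problems in $n$ variables. Gebken, Peitz and Dellnitz [17] gave a related result for smooth problems in terms of the rank of the Jacobian.

We show that the two questions have the same answer. Call a strict upper bound on a nonnegatively weighted objective a *goal*, and a minimal unattainable system of goals a *conflict*. Suppose that the problem is convex, the ordering cone has a base, and the compactness assumption (K) of Section 2 holds. Theorem 3.1 states that, in the weak topology,

$$\dim(\text{efficient values})=\dim(\text{Henig efficient values})=\sup(\text{size of a conflict})-1 .$$

No smoothness or constraint qualification is needed, and the objective space may be infinite dimensional. The first equality does not follow from density, since the closure of the efficient set can have much larger dimension (Example 3.1).

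Theorem 3.2 expresses the dimension through the multipliers of [3]. It assumes that the constraint cone has interior points and that (K) holds for every strictly feasible right-hand side $z$. For $m$ objectives it reads

$$\max_z\ \dim(\text{efficient values})+\min(\text{rank of a multiplier with strictly positive weight})=m,$$

where the rank of a multiplier is the dimension of the face that it generates. This gives a least element criterion for nonpolyhedral cones. It also shows that the largest dimension of the set of minimal upper bounds of $s$ real symmetric matrices is a Turán number.

Several tools are classical. Bounding a Helly number by a dimension is familiar from topological convexity [18]. Deformations obtained by minimizing strictly convex monotone functions are in the spirit of [5,6]. Lemma 3.3 is a version of the results of Anderson and Klee [19] and Zajíček [20] on singular points. To our knowledge, the two identities above are new for general convex problems, even in finite dimensions.

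Section 2 fixes the notation. Section 3 contains the results and their proofs.

## 2. Preliminaries and definitions

Let $X,Y,Z$ be real normed spaces. Let $C\subset Y$ and $D\subset Z$ be closed convex pointed cones with dual cones $C^*$ and $D^*$. We assume that $C$ has a base $B$, that is, a nonempty convex set with $C=\operatorname{cone}B$ and $0\notin\operatorname{cl}B$. As in [3], put

$$C^\sharp=\{f\in Y^*: f>0\text{ on }C\setminus\{0\}\},\qquad C^\Delta(B)=\{f\in Y^*:\inf f(B)>0\}.$$

Then $\emptyset\ne C^\Delta(B)\subset C^\sharp$ and $C^\Delta(B)+C^*\subset C^\Delta(B)$. If $B$ is bounded, then $C^\Delta(B)=\operatorname{int}C^*$. If $\dim Y<\infty$, then $C^\Delta(B)=C^\sharp=\operatorname{int}C^*$ for every base.

For a subset $W$ of a normed space $V$ and $w\in W$, let

$$N(W,w)=\{f\in V^*: f(w')\ge f(w)\text{ for all }w'\in W\}.$$

For a convex cone $P$ and $p\in P$, let

$$L(P,p)=\{q: p\pm\varepsilon q\in P\text{ for some }\varepsilon>0\}.$$

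This is the linear span of the smallest face of $P$ containing $p$. If $p$ is a sum of elements of $P$, then every summand belongs to $L(P,p)$.

Let $S\subset X$ be nonempty and convex. Let $F:X\to2^Y$ and $G:X\to2^Z$ have domain $S$. We assume that $F$ is $C$-convex and $G$ is $D$-convex, which means that their epigraphs are convex. For $z\in Z$ consider the problem

$$(\mathrm P_z)\qquad \min F(x)\quad\text{s.t.}\quad x\in A_z:=\{x\in S: G(x)\cap(z-D)\neq\emptyset\}.$$

Its *upper image* $Q(z)=F(A_z)+C$ is convex. The set of *strictly feasible* right-hand sides is $\Omega=G(S)+\operatorname{int}D$.

In what follows, $Q$ denotes a nonempty convex subset of $Y$ with $Q+C=Q$.

**Definition 2.1.** A point $y\in Q$ is *efficient* if $Q\cap(y-C)=\{y\}$, and *strongly efficient* if $Q=y+C$. It is *Henig efficient* if $Q-y$ does not meet $-\operatorname{int}\operatorname{cone}(B+\varepsilon U)$ for some $0<\varepsilon<\operatorname{dist}(0,B)$, where $U$ is the closed unit ball. The sets of efficient and Henig efficient points are denoted by $E(Q)$ and $H(Q)$.

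By separation and [3, Lemmas 3.1 and 3.2],

$$H(Q)=\{y\in Q: N(Q,y)\cap C^\Delta(B)\ne\emptyset\}\subset E(Q). \tag{1}$$

For $Q=Q(z)$ these are the corresponding sets of values of $(\mathrm P_z)$. The sets of positive properly efficient and globally proper efficient values lie between them. If $B$ is bounded, $H(Q)$ is the set of super-efficient values [3,21].

**Definition 2.2.** A *goal* is an inequality $f(y)<\beta$ with $f\in C^*$ and $\beta\in\mathbb R$. A finite system of goals is *attainable* if it has a solution in $Q$. A *conflict* is an unattainable finite system whose proper subsystems are all attainable. The *Helly number* $h(Q)$ is the supremum of the sizes of the conflicts.

The goal $0<0$ shows that $h(Q)\ge1$. A finite system is attainable whenever all its subsystems of size at most $h(Q)$ are attainable, and no smaller number has this property.

**Definition 2.3.** The *defect* of $Q$ is

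$$\delta(Q)=\sup\Big\{\dim\big(L(C^*,f)/L(N(Q,y),f)\big): y\in Q,\ f\in N(Q,y)\cap C^\Delta(B)\Big\}.$$

The quotient compares all two-sided perturbations of the weight $f$ with those that keep $y$ optimal. All dimensions take values in $\{0,1,\dots,\infty\}$.

Let $(F,G)(x)=F(x)\times G(x)$ and $a=(x_0,y_0,z_0)\in\operatorname{graph}(F,G)$. The contingent epiderivative $D(F,G)(a)$ used in [3] is the set-valued map whose graph is the contingent cone to $\operatorname{epi}(F,G)$ at $a$.

**Definition 2.4.** The *multiplier cone* at $a$ is

$$M(a)=\{(f,u)\in Y^*\times Z^*: f(y)+u(z)\ge0\text{ for all }(y,z)\in D(F,G)(a)(X)\}.$$

Write $\pi(f,u)=f$. The *rank* and the *defect* of $(f,u)\in M(a)$ are

$$\operatorname{rank}_a(f,u)=\dim L(M(a),(f,u)),\qquad \operatorname{def}_a(f,u)=\dim\big(L(C^*,f)/\pi L(M(a),(f,u))\big).$$

By convexity, the contingent cone is the closed cone generated by $\operatorname{epi}(F,G)-a$. Hence

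$$M(a)=N(W,(y_0,z_0))\subset C^*\times D^*,\qquad\text{where } W=(F,G)(S)+(C\times D). \tag{2}$$

Note also that $Q(z)=\{y:(y,z)\in W\}$.

We use the following assumption on $Q$.

**(K)** There are a separable convex set $K$ with $Q=K+C$ and functionals $g_1,\dots,g_\ell\in C^*$ such that $\{y\in K:\max_{i\le \ell}g_i(y)\le c\}$ is weakly compact for every $c\in\mathbb R$.

**Remark 2.1.** (a) If $Q=K+C$ with $K$ convex, separable and weakly compact, then (K) holds with $g_1=0$. This includes every norm compact convex $K$.

(b) Let $\dim Y<\infty$ and $Q=K+C$, where $K$ is closed and convex and its recession cone meets $-C$ only at $0$. Each unit recession direction is given a positive value by some $g\in C^*$. By compactness, finitely many such $g$ suffice, and (K) follows. In particular, (K) holds with $K=Q$ if $Q$ is closed and $E(Q)\ne\emptyset$.

Under (K) we have $E(Q)\subset K$. Subsets of $K$ carry the weak topology, which we shall see is separable and metrizable. It is the norm topology if $K$ is norm compact or $\dim Y<\infty$.

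For a topological space, $\dim$ denotes covering dimension. Thus $\dim T\le d$ means that every finite open cover of $T$ has a finite open refinement in which no point belongs to more than $d+1$ sets. Hausdorff dimension, taken with respect to the norm, is denoted by $\dim_H$. We use the following facts about separable metric spaces [22,23].

- **(D1)** Dimension is monotone under inclusion. A countable union of closed subspaces of dimension at most $d$ has dimension at most $d$.
- **(D2)** A compact space has dimension at most $d$ if, for every $\eta>0$, it admits a continuous map with fibres of diameter less than $\eta$ into a space of dimension at most $d$.
- **(D3)** If $\dim T\le d$, every continuous map from a closed subset of $T$ into the $d$-sphere extends continuously to $T$.
- **(D4)** Covering dimension does not exceed Hausdorff dimension.

We also use the Dubovitskii–Milyutin theorem [24]. If finitely many nonempty open convex cones in a normed space have empty intersection, then there are functionals in their respective dual cones, not all zero, whose sum is zero.

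## 3. Multipliers and the dimension of the efficient set

We shall prove the cycle of inequalities

$$\delta(Q)\le h(Q)-1\le\dim H(Q)\le\dim E(Q)\le\delta(Q).$$

The first one needs no compactness. We prove it in a form that allows the right-hand side to vary.

**Lemma 3.1.** *Let $\operatorname{int}D\ne\emptyset$, and let $W\subset Y\times Z$ be convex with $W+(C\times D)=W$. Let $(y_0,z_0)\in W$ and $(f,u)\in M:=N(W,(y_0,z_0))$. Suppose that $L_0:=\pi L(M,(f,u))$ has codimension at least $d$ in $L(C^*,f)$, where $d$ is a positive integer. Then there is $z\in\operatorname{pr}_Z(W)+\operatorname{int}D$ such that $W_z=\{y:(y,z)\in W\}$ has a conflict of size $d+1$.*

**Proof.** Choose $e_1,\dots,e_d\in L(C^*,f)$ linearly independent modulo $L_0$, and put $e_0=-(e_1+\dots+e_d)$. For small $\varepsilon>0$, the functionals

$$f_j=\frac f{d+1}+\varepsilon e_j,\qquad j=0,\dots,d,$$

belong to $C^*$, and their sum is $f$. Since $f\in L_0$,

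$$\sum_jt_jf_j\in L_0\quad\Longrightarrow\quad t_0=\dots=t_d. \tag{3}$$

In $\mathbb R^{d+1}\times Z$ consider the sets

$$O=\Big\{(\beta,z):\sum_j\beta_j+u(z)<f(y_0)+u(z_0)\Big\},$$

$$O_i=\bigcup_{(y,z')\in W}\{(\beta,z): f_j(y)<\beta_j\text{ for all }j\ne i,\ z\in z'+\operatorname{int}D\},\qquad i=0,\dots,d.$$

They are nonempty, open and convex. The point $b=(f_0(y_0),\dots,f_d(y_0),z_0)$ lies in the closure of each of them.

Suppose that these $d+2$ sets have no common point. Then neither do the open cones generated by $O-b$ and the sets $O_i-b$. By the Dubovitskii–Milyutin theorem, there are $\tau\ge0$ and functionals $(t^i,u_i)$, not all zero, such that $(t^i,u_i)$ is nonnegative on $O_i-b$ and

$$\sum_i(t^i,u_i)=\tau\,((1,\dots,1),u). \tag{4}$$

The form of $O_i$ gives

$$t^i\ge0,\qquad t^i_i=0,\qquad u_i\in D^*,\qquad \mu_i:=\Big(\sum_jt^i_jf_j,\ u_i\Big)\in M.$$

The cone $\mathbb R^{d+1}_+\times D^*$ is pointed, so $\tau>0$, and we may take $\tau=1$. Then $\sum_i\mu_i=(f,u)$, whence $\pi\mu_i\in L_0$. By (3) and $t^i_i=0$, every $t^i$ is zero. This contradicts (4).

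Let $(\beta,z)$ be a common point of the sets. Membership in $O_i$ shows that $z\in\operatorname{pr}_Z(W)+\operatorname{int}D$ and that the goals $f_j(y)<\beta_j$, $j\ne i$, are attainable in $W_z$. If some $y\in W_z$ satisfied all $d+1$ goals, membership in $O$ would give $f(y)+u(z)<f(y_0)+u(z_0)$. This is impossible because $(f,u)\in M$. $\square$

Taking $Z=\{0\}$, we obtain

$$\delta(Q)\le h(Q)-1. \tag{5}$$

From here through Proposition 3.2 we assume (K) and write $E=E(Q)$, $H=H(Q)$.

Let $Y_0$ be the closed linear span of $K$. The separable set $Y_0\setminus C$ is covered by the open half-spaces $\{g<0\}$, $g\in C^*$, and hence by countably many of them. After enlarging and rescaling the list in (K), we can therefore extend it to a sequence $(g_n)$ in $C^*$ such that

$$\|g_n\|\le1,\qquad g_1\in C^\Delta(B),\qquad C\cap Y_0=\{y\in Y_0:g_n(y)\ge0\text{ for all }n\}.$$

Since $C$ is pointed, the $g_n$ separate the points of $Y_0$. They therefore induce the weak topology on each of the compact sets in (K). The sets $\{\max_{i\le\ell}g_i<c\}$ are open in the topology of the $g_n$ and cover $K$, so the two topologies agree on $K$. Thus $K$ is separable, metrizable and $\sigma$-compact. Fix a compatible metric $\varrho\le1$.

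Assumption (K) and the choice of the $g_n$ give the following principle.

**(∗)** *Let $y_k\to y$ in $K$, and let $v_k\in K$ satisfy $\limsup_kg_n(v_k-y_k)\le0$ for every $n$. Then $(v_k)$ lies in a compact subset of $K$, and its cluster points belong to $y-C$. In particular, $v_k\to y$ if $y\in E$.*

The next lemma moves $K$ continuously into the Henig efficient set.

**Lemma 3.2.** *There is a continuous map $r:K\times(0,1]\to H$ such that*

$$g_n(r(y,\varepsilon)-y)\le\varepsilon n\log2\qquad\text{for all }y,\varepsilon,n. \tag{6}$$

**Proof.** For $v,y\in K$ and $0<\varepsilon\le1$ put

$$\Phi(v,y,\varepsilon)=\sum_{n\ge1}2^{-n}\exp\big(g_n(v-y)/\varepsilon\big).$$

Weakly convergent sequences are bounded, so $\Phi$ is jointly continuous. It is strictly convex in $v$, and $\Phi(y,y,\varepsilon)=1$.

The inequality $\Phi(v,y,\varepsilon)\le1$ implies $g_n(v-y)\le\varepsilon n\log2$ for all $n$. By (K), the function $\Phi(\cdot,y,\varepsilon)$ has a unique minimizer $r(y,\varepsilon)$ on $K$, and (6) holds. Along a convergent sequence of parameters, the minimizers stay in a compact set, and each cluster point minimizes the limit function. Hence $r$ is continuous.

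Differentiation along segments shows that $v=r(y,\varepsilon)$ minimizes over $K$ the functional

$$f=\sum_{n\ge1}2^{-n}\exp\big(g_n(v-y)/\varepsilon\big)\,g_n\in C^\Delta(B).$$

It also minimizes $f$ over $Q=K+C$, so $v\in H$ by (1). $\square$

In particular, $H\neq\emptyset$. We can now bound its dimension from below.

**Proposition 3.1.** *Under* (K), *both $\dim H$ and $\dim_HH$ are at least $h(Q)-1$.*

**Proof.** Let $f_j(y)<\beta_j$, $j=0,\dots,d$, be a conflict with $d\ge1$. For each $i$ choose $y_i\in K$ that satisfies all goals except the $i$th. Choose numbers $\gamma_j$ with

$$\max_{i\ne j}f_j(y_i)<\gamma_j<\beta_j.$$

Let $\Delta\subset\mathbb R^{d+1}$ be the standard $d$-simplex. Every point of $K$ violates some goal, so

$$\psi_j(y)=\frac{(f_j(y)-\gamma_j)_+}{\sum_i(f_i(y)-\gamma_i)_+}$$

defines a continuous map $\psi:K\to\Delta$. This map is also locally Lipschitz for the norm.

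Put $\sigma_\varepsilon(t)=r(\sum_it_iy_i,\varepsilon)$ for $t\in\Delta$. For all sufficiently small $\varepsilon$,

$$f_j(\sigma_\varepsilon(t))<\gamma_j\qquad\text{whenever }t_j=0.$$

Otherwise (6), (∗) and compactness of $\Delta$ would give $j$, a point $t\in\Delta$ with $t_j=0$, and $v\in\sum_it_iy_i-C$ with $f_j(v)\ge\gamma_j$. This contradicts the choice of $\gamma_j$.

Fix such an $\varepsilon$ and write $\sigma=\sigma_\varepsilon$. The map $\psi\circ\sigma$ sends each facet of $\Delta$ into itself. Its restriction to $\partial\Delta$ is homotopic to the identity within $\partial\Delta$, and so has no continuous extension $\Delta\to\partial\Delta$.

If $\dim H\le d-1$, then (D3) extends the restriction of $\psi$ to $H\cap\psi^{-1}(\partial\Delta)$ to a map $H\to\partial\Delta$. Its composition with $\sigma$ is a forbidden extension. Thus $\dim H\ge d$.

If $\psi\circ\sigma$ omitted an interior point of $\Delta$, radial projection would also give a forbidden extension. Hence $\psi(H)$ contains the interior of $\Delta$, and $\dim_HH\ge d$. $\square$

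For the upper bound we need a lemma on singular points (cf. [19,20]).

**Lemma 3.3.** *Let $V$ be a normed space with separable dual, let $W\subset V$, and let $d\ge0$ be an integer. Let $\Sigma$ be the set of $w\in W$ such that $L(N(W,w),f)$ has codimension at most $d$ in $V^*$ for some $f\in N(W,w)$. Then $\dim_H\Sigma\le d$.*

**Proof.** Take such $w$ and $f$, and choose $e_1,\dots,e_d$ that span $V^*$ modulo $L(N(W,w),f)$. The set

$$\Big\{g+\sum_j\xi_je_j: f\pm g\in N(W,w),\ |\xi_j|\le1\Big\}$$

is closed, convex, symmetric and absorbing in the Banach space $V^*$. It therefore contains a ball of some radius $c>0$ about $0$.

If $f\pm g\in N(W,w)$ and $p\in W-w$, then $|g(p)|\le f(p)$. Hence

$$c\|p\|\le f(p)+\sum_j|e_j(p)|\qquad(p\in W-w).$$

Multiply by $2/c$ and approximate the functionals. We obtain $f',e_1',\dots,e_d'$ in a fixed countable dense subset of $V^*$ such that

$$\|p\|\le f'(p)+\sum_j|e'_j(p)|\qquad(p\in W-w).$$

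If $w$ and $w'$ are assigned the same tuple, adding their two inequalities gives $\|w-w'\|\le\sum_j|e_j'(w-w')|$. Thus $\Sigma$ is a countable union of Lipschitz images of subsets of $\mathbb R^d$. $\square$

The defect involves only Henig efficient points. The following proposition shows that it nevertheless controls the whole efficient set.

**Proposition 3.2.** *Under* (K), *$\dim E\le\delta(Q)$.*

**Proof.** We may assume that $d=\delta(Q)$ is finite.

*Step 1: finitely many objectives.* For $n\ge\ell$ let $p_n=(g_1,\dots,g_n):Y\to\mathbb R^n$. Given $y\in K$, minimize

$$\sum_{i=1}^n\exp\big(n\,g_i(v-y)\big)$$

over $v\in K$. As in Lemma 3.2, minimizers exist and satisfy

$$g_i(v-y)\le\frac{\log n}n\qquad(i\le n). \tag{7}$$

By strict convexity, all minimizers have the same image $p_n(v)$, which we call $r_n(y)$. The cluster point argument of Lemma 3.2 shows that $r_n:K\to\mathbb R^n$ is continuous.

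Define $J:\mathbb R^n\to Y^*$ by $J\xi=\sum_i\xi_ig_i$. For a minimizer $v$, differentiation gives $t\in\operatorname{int}\mathbb R^n_+$ such that

$$f:=Jt\in N(Q,v)\cap C^\Delta(B).$$

Since all $t_i$ are positive, $J(\mathbb R^n)\subset L(C^*,f)$. So $J^{-1}L(N(Q,v),f)$ has codimension at most $d$ in $\mathbb R^n$. This subspace is contained in $L(N(p_n(K),p_n(v)),t)$. Lemma 3.3 and (D4) now give

$$\dim r_n(K)\le d.$$

*Step 2: compact subsets of $E$.* Let $T\subset E$ be compact. We claim that the diameters of the fibres of $r_n|_T$ tend to zero uniformly.

If not, then along a subsequence there are $y_n,y_n'\in T$ with $r_n(y_n)=r_n(y_n')$ that converge to distinct points $y,y'\in T$. A minimizer $v_n$ for $y_n$ is then also a minimizer for $y'_n$. By (7) and (∗), $v_n$ converges both to $y$ and to $y'$, a contradiction.

Hence $\dim T\le d$ by (D2). The set

$$E_0=r(K\times(0,1])\subset E$$

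is $\sigma$-compact, so $\dim E_0\le d$ by (D1).

*Step 3: the whole of $E$.* Let $U_1,\dots,U_q$ be an open cover of $E$. Put $\eta_j(y)=\varrho(y,E\setminus U_j)$, with the convention $\varrho(y,\emptyset)=1$, and put $\eta=\max_j\eta_j$. These functions are $1$-Lipschitz, and $\eta>0$ on $E$.

By (6) and (∗), every $y\in E$ has a neighbourhood in $E$ and a number $\varepsilon_y\in(0,1]$ such that

$$\varrho(r(y',\varepsilon),y')<\eta(y')/4$$

for all $y'$ in that neighbourhood and all $0<\varepsilon\le\varepsilon_y$. Average the numbers $\varepsilon_y$ by a locally finite partition of unity subordinate to these neighbourhoods. At each point, the average is at most the largest number that occurs in it. We obtain a continuous function $\varepsilon:E\to(0,1]$ such that the map $\varphi:E\to E_0$, $\varphi(y)=r(y,\varepsilon(y))$, satisfies

$$\varrho(\varphi(y),y)<\eta(y)/4.$$

The open sets $V_j=\{v\in E_0:\eta_j(v)>\eta(v)/2\}$ cover $E_0$. If $\varphi(y)\in V_j$, then

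$$\eta_j(y)>\tfrac12\cdot\tfrac34\,\eta(y)-\tfrac14\,\eta(y)>0,$$

so $y\in U_j$. Take a finite open refinement of $(V_j)$ in which no point lies in more than $d+1$ sets. Its inverse image under $\varphi$ is such a refinement of $(U_j)$. Hence $\dim E\le d$. $\square$

We arrive at the first main result.

**Theorem 3.1.** *Let $C$ have a base $B$, and let $Q=Q+C$ be a nonempty convex set satisfying* (K). *Then every set $P$ with $H(Q)\subset P\subset E(Q)$, equipped with the weak topology, satisfies*

$$\dim P=h(Q)-1=\delta(Q).$$

*If $B$ is bounded and $Y^*$ is separable, this number is also the Hausdorff dimension of the super-efficient set $H(Q)$ in the norm.*

**Proof.** By (5), Proposition 3.1, (D1) and Proposition 3.2,

$$\delta(Q)\le h(Q)-1\le\dim H(Q)\le\dim P\le\dim E(Q)\le\delta(Q).$$

If $B$ is bounded, then $L(C^*,f)=Y^*$ for every $f\in C^\Delta(B)$. When $Y^*$ is separable, (1) and Lemma 3.3 therefore give $\dim_HH(Q)\le\delta(Q)$. Proposition 3.1 gives the reverse inequality. $\square$

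**Corollary 3.1.** *Let $Q$ satisfy* (K), *and put $d=\dim E(Q)$.*

(i) *$Q$ has a strongly efficient point if and only if $d=0$.*

(ii) *If $Y=\mathbb R^m$ and $C=\mathbb R^m_+$, every weakly efficient point is already weakly efficient for some set of at most $d+1$ objectives.*

(iii) *If $Q=Q(z)$, $F$ is single-valued and $\dim X=n$, then $d\le n$.*

**Proof.** (i) A strongly efficient point is the only efficient point, so its existence gives $d=0$. Conversely, let $d=0$, so that $h(Q)=1$. Take $y\in E(Q)$ and $y'\in K$. Each of the goals

$$g_n(v)<\min\{g_n(y),g_n(y')\}+1/k,\qquad n\le k,$$

is attainable, so they have a common solution $v_k\in K$. By (∗), $v_k\to y$ and $y\in y'-C$. Hence $Q=y+C$.

(ii) Weak efficiency of $y^0$ means that the system $y_i<y_i^0$, $i\le m$, is unattainable. It contains a conflict, whose size is at most $d+1$.

(iii) The sets $\{x\in A_z:f(F(x))<\beta\}$, $f\in C^*$, are convex. Helly's theorem gives $h(Q)\le n+1$. $\square$

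By (ii) and (iii), the dimension of the efficient set can replace the number of variables in the usual reduction of weak efficiency to $n+1$ objectives. The next example shows that Theorem 3.1 does not extend from $E(Q)$ to its closure.

**Example 3.1.** Let $\gamma(t)=(t,(1-t)^2)$ for $0\le t\le1$, and let $S=\operatorname{conv}\gamma([0,1])$. Each $\gamma(t)$ is an extreme point and a Pareto minimal point of $S$.

Choose $w:[0,1]\to[0,1]^s$ that is continuous on $(0,1]$, has $w(0)=0$, and has the whole cube as its cluster set at $0$. Each $w_j$ is lower semicontinuous. Define $\phi_j:S\to[0,1]$ as the lower boundary of the compact convex set

$$\operatorname{conv}\{(\gamma(t),c): 0\le t\le1,\ w_j(t)\le c\le1\}.$$

Then $\phi_j$ is convex and lower semicontinuous, and $\phi_j(\gamma(t))=w_j(t)$.

Put $F(x)=(x,\phi_1(x),\dots,\phi_s(x))$ and $Q=F(S)+\mathbb R_+^{s+2}$. The set $Q$ is closed, and all the points $(\gamma(t),w(t))$ are efficient. Corollary 3.1 gives $\dim E(Q)\le2$. However, $\operatorname{cl}E(Q)$ contains the $s$-dimensional cube $\{\gamma(0)\}\times[0,1]^s$.

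We now turn to the multiplier rule. The right-hand sides of the following formulas involve neither feasibility nor complementary slackness.

**Theorem 3.2.** *Let $C$ have a base $B$, let $F$ be $C$-convex and $G$ be $D$-convex, and let $\operatorname{int}D\ne\emptyset$. Suppose that $Q(z)$ satisfies* (K) *for every $z\in\Omega$. Then $d(z)=\dim E(Q(z))$ is lower semicontinuous on $\Omega$, and*

$$\sup_{z\in\Omega}d(z)=\sup\{\operatorname{def}_a(f,u): a\in\operatorname{graph}(F,G),\ (f,u)\in M(a)\}. \tag{8}$$

*The second supremum is unchanged if it is restricted to $f\in C^\Delta(B)$. If $\dim Y=m<\infty$, then*

$$\max_{z\in\Omega}d(z)=m-\min\{\operatorname{rank}_a(f,u): a\in\operatorname{graph}(F,G),\ (f,u)\in M(a),\ f\in C^\sharp\}, \tag{9}$$

*and the maximum is attained on a nonempty open set.*

**Proof.** Let $W$ be as in (2). Lemma 3.1 and Theorem 3.1 show that the left side of (8) is at least the right side.

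For the converse, let $z\in\Omega$, $y_0\in Q(z)$ and $f\in N(Q(z),y_0)\cap C^\Delta(B)$. Since $y_0$ is efficient, there is $a=(x_0,y_0,z_0)\in\operatorname{graph}(F,G)$ with $z-z_0\in D$. The cone

$$M':=N(W,(y_0,z))=\{(g,v)\in M(a):v(z-z_0)=0\}$$

is a face of $M(a)$, and $\pi M'\subset N(Q(z),y_0)$.

By the scalar multiplier rule under Slater's condition (see [3, Corollary 3.4]), the convex set $\Lambda=\{u:(f,u)\in M'\}$ is nonempty. Strict feasibility gives $\bar y$ such that $(\bar y,z+w)\in W$ for all $w$ near $0$. Thus $u(w)\ge-f(\bar y-y_0)$ for these $w$ and all $u\in\Lambda$. So $\Lambda$ is bounded and weak\* closed, and it has an extreme point $u$.

Put $L=L(M(a),(f,u))=L(M',(f,u))$. Then $\pi L\subset L(N(Q(z),y_0),f)$, and therefore

$$\dim\big(L(C^*,f)/L(N(Q(z),y_0),f)\big)\le\operatorname{def}_a(f,u). \tag{10}$$

By Theorem 3.1, the supremum of the left side over $y_0$ and $f$ is $d(z)$. This proves (8), with or without the restriction on $f$.

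Now let $\dim Y=m$. Every multiplier with $f\in C^\sharp$ satisfies

$$\operatorname{def}_a(f,u)\ge m-\operatorname{rank}_a(f,u).$$

For the multiplier in (10), $\pi$ is injective on $L$, because $(0,v)\in L$ implies $u\pm\varepsilon v\in\Lambda$ for some $\varepsilon>0$. So equality holds for that multiplier, and (9) follows from (8) and (10).

It remains to prove lower semicontinuity. Take a conflict $f_j(y)<\beta_j$, $j\in I$, of size at least two for $Q(z)$. Decrease each $\beta_j$ slightly, keeping all proper subsystems attainable. For nonempty $I'\subset I$ put

$$v_{I'}(z')=\inf\Big\{\max_{j\in I'}(f_j(y)-\beta_j):(y,z')\in W\Big\}.$$

Then $v_I(z)>0$, and $v_{I'}(z)<0$ for $I'\ne I$. Each $v_{I'}$ is convex and locally bounded above on the open convex set $\Omega$. It is therefore either continuous or identically $-\infty$ there. The strict inequalities persist near $z$, and so does the conflict.

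Theorem 3.1 now shows that $d$ is lower semicontinuous. Since $d$ is integer-valued in (9), its set of maximizers is open. $\square$

In [3, Corollary 3.5], a given pair is tested for strong efficiency by a family of multiplier rules. Theorem 3.2 and Corollary 3.1(i) tell us when such a pair always exists.

**Corollary 3.2.** *Under the assumptions of Theorem* 3.2, *$(\mathrm P_z)$ has a strongly efficient solution for every $z\in\Omega$ if and only if every multiplier has defect zero. If $\dim Y=m<\infty$, this holds if and only if every multiplier with $f\in C^\sharp$ has rank at least $m$.*

For linear conic constraints, formula (9) involves only the faces of $D^*$.

**Corollary 3.3.** *Let $\dim Y=m<\infty$ and $\operatorname{int}D\ne\emptyset$. Let $T:Y\to Z$ be linear, and suppose that $T^*u\in C^\sharp$ for some $u\in D^*$. Put*

$$k=\min\{\dim L(D^*,u):u\in D^*,\ T^*u\in C^\sharp\}.$$

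*As $z$ ranges over the strictly feasible right-hand sides, the largest dimension of the set of $C$-minimal solutions of $Ty+z\in D$ is $m-k$. All these systems have a least solution if and only if $k=m$.*

**Proof.** Take $X=S=Y$, $F(y)=\{y\}$ and $G(y)=\{-Ty\}$. Every recession direction $w$ of $A_z$ satisfies $Tw\in D$, and hence $(T^*u)(w)\ge0$ for all $u\in D^*$. Thus $w\notin-C\setminus\{0\}$, and (K) holds by Remark 2.1(b).

By (2),

$$M(a)=\{(T^*u,u):u\in D^*,\ T^*u\in C^*\}$$

for every $a$. If $T^*u\in C^\sharp=\operatorname{int}C^*$, this multiplier has rank $\dim L(D^*,u)$. Now apply (9) and Corollary 3.1(i). $\square$

The last assertion extends the least element theory of [11] to nonpolyhedral cones, for strictly feasible right-hand sides. The next result concerns the Loewner order.

**Corollary 3.4.** *The largest possible dimension of the set of minimal common upper bounds of $s$ real symmetric $n\times n$ matrices is the Turán number*

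$$t_s(n)=\max\Big\{\sum_{i<j}r_ir_j: r_1,\dots,r_s\in\mathbb Z_{\ge0},\ r_1+\dots+r_s=n\Big\}.$$

*For complex Hermitian matrices it is $2t_s(n)$. In both cases it is attained on a nonempty open set of $s$-tuples.*

**Proof.** Let $C$ be the positive semidefinite cone, $D=C^s$ and $TP=(P,\dots,P)$. Every right-hand side is strictly feasible.

If $u=(U_1,\dots,U_s)\in D^*$ and $U_i$ has matrix rank $r_i$, then

$$T^*u=\sum_iU_i,\qquad \dim L(D^*,u)=\sum_i\frac{r_i(r_i+1)}2.$$

The $U_i$ can be chosen with a positive definite sum exactly when $\sum_ir_i\ge n$. The minimum defining $k$ therefore occurs with $\sum_ir_i=n$. In that case

$$\frac{n(n+1)}2-\sum_i\frac{r_i(r_i+1)}2=\sum_{i<j}r_ir_j.$$

In the Hermitian case the corresponding difference is $n^2-\sum_ir_i^2=2\sum_{i<j}r_ir_j$. Openness follows from Theorem 3.2. $\square$

For $s=2$ we obtain $\lfloor n^2/4\rfloor$. This agrees with Stott's value $pq$ for two matrices whose difference has $p$ positive and $q$ negative eigenvalues [12].

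**Example 3.2.** (a) Let $Y=\mathbb R^m$ with the componentwise order. Impose one constraint $\sum_{i\in e}y_i\ge b_e$ for each member $e$ of a family of sets covering $\{1,\dots,m\}$. Then $k$ is the least size of a subcover.

For the family of all singletons and pairs, $m-k=\lfloor m/2\rfloor$, which recovers Dress's bound for tight spans [10]. In this case conflicts among the coordinate goals $y_i<\beta_i$ have size at most two. Thus Theorem 3.1 requires weighted goals.

(b) Let $Z$ be the space of continuous functions on a compact Hausdorff space. Let $Y\subset Z$ be an $m$-dimensional subspace containing the constants, and order both spaces pointwise. For a positive measure $u$, the dimension of $L(D^*,u)$ is the number of points in its support, or $\infty$ if the support is infinite. Hence $k$ is the least size of a set on which no nonzero nonnegative member of $Y$ vanishes identically.

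The minimal majorants in $Y$ of a continuous function therefore form a set of dimension at most $m-k$, and this bound is attained. For polynomials of degree at most $n$ on a compact interval, $k=\lfloor n/2\rfloor+1$ and $m-k=\lceil n/2\rceil$.

Finally, the covering dimension in Theorem 3.1 is taken in the weak topology. When $K$ is weakly compact but not norm compact, we have not determined the covering dimension of $E(Q)$ in the norm topology.
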